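# Coresets for Multidimensional Item Response Theory Models with Non-Normal Abilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Item Response Theory (IRT) explains the answers of $n$ examinees to $m$ items by latent abilities. Known coresets for IRT serve one step of an alternating algorithm, in which the abilities are fixed. Most solvers instead integrate the abilities out against an ability distribution. We ask how this distribution affects the number of examinees that must be kept. For $D\ge2$ ability dimensions and mixtures of $K$ Gaussians, the answer is $\tilde\Theta(m^{\max\{D+1,KD\}}/\varepsilon^2)$. Here $D$ and $K$ are fixed, $\varepsilon\ge m^{-1/2}$, and the covariances may differ by a factor exponential in $m$. In one dimension the ability distribution does not affect the worst-case bound. In two dimensions, an unrestricted distribution rules out discarding even one distinct response pattern. Our coresets are computed once, for arbitrary data, and hold for all continuous monotone item characteristic curves.

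## 1 INTRODUCTION

Large scale assessments record which of $m$ items each of $n$ examinees has solved. IRT models describe these data by parameters of the items and an unobserved ability of each examinee. Fitting them is expensive for large $n$. This motivates replacing the examinees by a small weighted subset, called a *coreset*.

Frick, Krivošija and Munteanu (2024) introduced coresets for the one-dimensional 2PL and 3PL models. Their coresets approximate the subproblem that arises when the abilities are fixed. They are rebuilt whenever the abilities change, and their size depends on a complexity parameter $\mu$ of the current iterate. The authors list multidimensional models as a direction for future work.

The standard estimator in practice has no ability iterates. It maximizes the *marginal likelihood*, in which the ability is drawn from a distribution $G$ (Bock and Aitkin, 1981). By default $G$ is normal. Heterogeneous populations are modeled by a mixture of normals, or $G$ is left unrestricted (Mislevy, 1984). One more mixture component adds only a few parameters, so it looks harmless next to the $\Theta(m)$ item parameters. This raises our question:

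> *How does the number of examinees needed to preserve the likelihood depend on the ability distribution?*

We show that this number is governed by a Helly number of the ability space, and can far exceed the number of parameters.

### 1.1 Our Contributions

Let $h=2$ if $D=1$, and $h=\max\{D+1,KD\}$ if $D\ge2$.

1. We construct coresets of size $\tilde O(m^h/\varepsilon^2)$ for the marginal likelihood. They also preserve the joint likelihood with the abilities optimized out. The size is independent of $n$ and $\mu$.
2. We prove a lower bound of $\Omega(m^h\min\{m,\varepsilon^{-2}\})$, already for 3PL items.
3. We show that unrestricted ability distributions require exponential size as soon as $D=2$.

| Treatment of the abilities | $D=1$ | $D\ge2$ |
|---|---|---|
| optimized out, or one Gaussian | $m^2$ | $m^{D+1}$ |
| mixture of $K\ge2$ Gaussians | $m^2$ | $m^{KD}$ |
| arbitrary distribution | $m^2$ | $2^m$ |

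*Table 1: Worst-case coreset size for constant $\varepsilon$, up to logarithmic factors.*

To our knowledge, no coresets were previously known for multidimensional IRT models.

### 1.2 Related Work

**Coresets for IRT and Logistic Regression.** Munteanu et al. (2018) introduced $\mu$-complexity for logistic regression. Their bounds were improved by Mai et al. (2021) and Munteanu and Omlor (2024). Frick et al. (2024) reduce the examinees to $\operatorname{poly}(\mu,\varepsilon^{-1},\log nm)$ for 2PL, with a further factor $\sqrt n$ for 3PL. Their guarantee holds item by item at fixed abilities. Ours concerns the entire non-convex objective, for which a polynomial dependence on $m$ is unavoidable. Coresets for Gaussian mixtures (Lucic et al., 2018) compress observed points, whereas our mixture is latent.

**Sparsification.** Our algorithm is the scheme of Oko, Sakaue and Tanigawa (2023) for directed hypergraphs, with their pairs of vertices replaced by $h$-tuples of answers. See Liu and Zhang (2026) for a recent analysis. In that setting each cost is a maximum over pairs. IRT costs have no such form, and supplying a substitute is our main task. Our chaining argument follows Maurey's empirical method as used by Rudelson and Vershynin (2008). The lower bounds isolate single terms, as in the theory of non-redundancy (Brakensiek and Guruswami, 2025), and use a version of the known bound for cut sparsifiers (Carlson et al., 2019).

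**Helly-Type Theorems.** Helly numbers relative to a subset of $\mathbb R^D$ were studied by Averkov and Weismantel (2012), and volume versions go back to Bárány et al. (1982). We also use the classical device of applying Helly's theorem to translates of a body. Varadarajan and Xiao (2012) derived coresets for sums from small witnesses for maxima.

## 2 PRELIMINARIES

**IRT Models.** The data is a matrix $Y\in\{-1,1\}^{m\times n}$ with $m\ge 2$. An examinee of ability $\theta\in\mathbb R^D$ solves item $i$ with probability $p_i(\theta)=\rho_i(\langle a_i,\theta\rangle)$. Here $a_i\in\mathbb R^D$, and $\rho_i:\mathbb R\to(0,1)$ is continuous and nondecreasing. This includes probit items and the 3PL items
$$p_i(\theta)=c_i+\frac{1-c_i}{1+\exp(-\langle a_i,\theta\rangle+b_i)}.$$
We call $\langle a_i,\theta\rangle-b_i$ the *logit*. The case $c_i=0$ is the 2PL model.

An *answer* is a pair $v=(i,\pm1)$. Its loss $\ell_v$ is $-\ln p_i$ or $-\ln(1-p_i)$, respectively. This is a *ridge loss*, meaning a nonnegative, continuous, monotone function of a linear form. Its sublevel and superlevel sets are closed halfspaces, where we count $\emptyset$ and $\mathbb R^D$ as halfspaces.

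The *pattern* of examinee $j$ is $S_j=\{(i,Y_{ij}):i\in[m]\}$. For a set $S$ of answers let $\ell_S=\sum_{v\in S}\ell_v$. The *profile cost* and the *marginal cost* of $S$ are
$$\phi(S)=\inf_\theta\ell_S(\theta)\qquad\text{and}\qquad\phi(S)=-\ln\int e^{-\ell_S}\,dG .$$
Both are monotone in $S$ and vanish on $\emptyset$. Minimizing the total profile cost is the joint estimation problem of Frick et al.

**Ability Distributions.** For $D=1$, every distribution $G$ is *admissible*, and we formally set $K=\kappa=1$. For $D\ge2$, $G$ is admissible if it is a mixture of at most $K$ nondegenerate Gaussians with $\Sigma_k\preceq\kappa\Sigma_l$ for all $k,l$. Means and mixing weights are unrestricted.

Let $\mathcal M$ consist of all profile costs and all marginal costs with admissible $G$, over all choices of $a_i$ and $\rho_i$. Constants may depend on $D$ and $K$.

**Coresets.** For $w\in\mathbb R^n_{\ge0}$ let $f_w(\phi)=\sum_jw_j\phi(S_j)$, and write $f$ for unit weights. We call $w$ a $(1+\varepsilon)$-coreset for a class of costs if
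$$|f_w(\phi)-f(\phi)|\le\varepsilon f(\phi)$$
for every $\phi$ in the class. Its size is the number of nonzero weights. A model that is optimal on the coreset is $(1+O(\varepsilon))$-optimal on the full data. Individual abilities can be computed afterwards in one pass.

**Constructing Coresets.** We use a list of *slots*. It contains every set $T$ of answers with $1\le|T|\le h$, and $\lceil m+\ln\kappa\rceil$ further copies of every singleton. Its length is $A=O(m^h+m\ln\kappa)$. Let $N_0=C'A\varepsilon^{-2}\ln^4(A/\varepsilon)$ for a large constant $C'$.

1. Merge identical patterns, adding their weights.
2. While the number $N$ of patterns exceeds $N_0$:
   - (a) For each slot $T$ in turn, reserve the $\Lambda=\lfloor N/(8A)\rfloor$ heaviest unreserved patterns that contain $T$, or all of them if there are fewer.
   - (b) For each unreserved pattern, toss a fair coin to discard it or double its weight. Then clear the reservations.

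## 3 CORESETS FOR MULTIDIMENSIONAL IRT MODELS

### 3.1 Gaussian Mixtures

A pattern is expensive when its answers confine the ability to a region of little mass. Each answer contributes a halfspace. By Helly's theorem, $D+1$ halfspaces witness that such a region is empty. If it is nonempty, then $D$ halfspaces suffice to separate it from any one mixture component. This is the origin of the exponent $h$.

We need a quantitative form of this observation. We show that adding an answer $v$ to a pattern raises its cost by little more than the total cost of the $h$-tuples containing $v$. The reserved patterns pay for these tuples. Consequently, the losses can be truncated at heights whose *sum* is a small fraction of the objective. A truncated model is well approximated using few halfspaces. This avoids the extra factor $m$ that the VC dimension would contribute in the sensitivity framework. The proofs are in Appendix A.

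**Theorem 3.1.** *Let $\varepsilon\in(0,1/2)$. Every $Y\in\{-1,1\}^{m\times n}$ has a $(1+\varepsilon)$-coreset for $\mathcal M$ of size*
$$O\!\left(\frac{A}{\varepsilon^2}\log^4\frac A\varepsilon\right),\qquad\text{where } A=O(m^h+m\ln\kappa).$$
*It can be constructed with constant probability in $O(nA)$ time.*

The ratio $\kappa$ does not affect the bound as long as $\kappa\le\exp(m^{h-1})$.

For the converse, we place flat Gaussians tangent to a convex surface. Each of them can then be blocked by its own $D$ items without affecting the others.

**Theorem 3.2.** *Let $\varepsilon\in(0,1/2)$ and let $m$ be sufficiently large. Consider 3PL items with a fixed common guessing parameter $c$. In each of the following cases, some matrix $Y$ requires coresets of size $\Omega(m^h\min\{m,\varepsilon^{-2}\})$.*

*(a) $h=D+1$ and $c\in[0,1)$, for profile costs or for marginal costs with $G=N(0,I)$.*

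*(b) $h=KD$ with $D,K\ge2$ and $c\in(0,1)$, for marginal costs with $\kappa=m^{O(1)}$.*

### 3.2 Unrestricted Distributions

For $D=1$, Theorem 3.1 covers all distributions at once. In the plane, abilities at widely separated scales can test the items one after another, even without guessing.

**Theorem 3.3.** *Let $D=2$, $c\in[0,1)$ and $1\le K\le m$. Consider marginal 3PL costs with guessing parameter $c$, where $G$ is a mixture of $K$ Gaussians with a common covariance. Suppose that every examinee has exactly $K$ wrong answers. Then every weighted subset that approximates $f$ within a finite factor contains all distinct patterns of $Y$. If $c=0$ and $K=m$, this holds for every matrix $Y$.*

## 4 CONCLUSIONS

The examinees of an IRT study can be reduced once, before any parameter is estimated. How far they can be reduced depends sharply on the ability distribution. The bounds are worst-case, and we have not evaluated the construction empirically.

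Three questions remain open: the exact exponent for mixtures when only 2PL items are allowed, the optimal size for $\varepsilon\ll m^{-1/2}$, and whether the term $m\ln\kappa$ can be removed.

## A OMITTED PROOFS

Besides the inequalities of Hoeffding, Bernstein and Khintchine, we use two classical results.

- **Helly's theorem.** Finitely many convex sets in $\mathbb R^D$ have a common point if every subfamily of at most $D+1$ sets has one.
- **Warren's bound** (Warren, 1968; Pollack and Roy, 1993). Any $p$ real polynomials of degree at most $d$ in $k$ variables attain at most $(Cpd)^k$ sign vectors in $\{-,0,+\}^p$, where $C$ is an absolute constant. In particular, $p$ halfspaces in $\mathbb R^D$ have $O(p^D)$ membership patterns.

### A.1 A Helly Theorem for Gaussian Mixtures

For a finite family of closed halfspaces $H_u$, write $H_T=\bigcap_{u\in T}H_u$.

**Lemma A.1.** *Let $Z\subset\mathbb R^D$ be a union of at most $K$ compact convex sets. If $H_T$ meets $Z$ for all $T\subseteq S$ with $|T|\le\max\{D+1,KD\}$, then $H_S$ meets $Z$.*

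*Proof.* By Helly's theorem, $H_S\ne\emptyset$. Suppose that it misses a convex part $Z_k$. Then some linear form has a maximum over $H_S$ that is smaller than its minimum over $Z_k$. The dual of this linear program has an optimal solution with at most $D$ nonzero entries. Hence the intersection of at most $D$ of the halfspaces already misses $Z_k$. If this happens for every $k$, we obtain at most $KD$ halfspaces whose intersection misses $Z$, a contradiction. ∎

In the next lemma it is essential that $s$ has coefficient one.

**Lemma A.2.** *Let $G$ be admissible, $v\in S$, $s\ge0$ and $t\ge1$. Suppose that $G(H_{S\setminus v})\ge e^{-s}$, and that $G(H_T)\ge e^{-t}$ whenever $v\in T\subseteq S$ and $|T|\le h$. Then*
$$-\ln G(H_S)\le s+O(E),\qquad\text{where } E=t+\ln(\kappa(s+2)).$$

*Proof.* If $D=1$, then $H_S=H_T$ for some $T$ with $|T|\le2$. Either $v\in T$ or $H_S=H_{S\setminus v}$, and the claim follows.

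Let $D\ge2$ and $G=\sum_kG_k$, where $G_k=\alpha_kN(\mu_k,\Sigma_k)$. After a linear change of coordinates, $I\preceq\Sigma_k\preceq\kappa^2I$. Put
$$q_k(\theta)=\ln(1/\alpha_k)+\tfrac12\|\Sigma_k^{-1/2}(\theta-\mu_k)\|^2 .$$
The density of $G_k$ lies between $\Omega(\kappa^{-D})e^{-q_k}$ and $e^{-q_k}$. Moreover, $\int e^{q_k/2}dG_k\le2^{D/2}$. Let $C_0=D+2\ln(2K)$. By Markov's inequality, $G(H)\ge e^{-x}$ implies
$$G_k\big(H\cap\{q_k\le2x+C_0\}\big)\ge e^{-x}/(2K)\quad\text{for some }k.\tag{1}$$

First apply (1) to $H_T$ with $x=t$, where $v\in T$ and $|T|\le h$. In the standard coordinates of component $k$, the set in (1) is convex, has volume at least $e^{-t}/(2K)$, and lies in a ball of radius $O(\sqrt t)$. The inradius of a convex body is at least its volume divided by its surface area. Since $\Sigma_k\succeq I$, the set $H_T$ contains a Euclidean ball of radius $e^{-C_1t}$ for a constant $C_1\ge1$. Its center $\theta_T$ satisfies $\min_kq_k(\theta_T)\le2t+C_0$.

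Next apply (1) to $H_{S\setminus v}$ with $x=s$, obtaining a component $k_0$. Cut $\mathbb R^D$ into cubes of diameter $r=e^{-C_1t}/(s+2)$. The ellipsoid in (1) has diameter $O(\kappa\sqrt{s+2})$, so it meets $e^{O(E)}$ cubes. Hence the set in (1) has a compact subset $\theta_0+B$ with
$$0\in B,\qquad \operatorname{diam}B\le r,\qquad G_{k_0}(\theta_0+B)\ge e^{-s-O(E)}.$$
If $q_k(\theta)=O(s+t)$, then on $\theta+B$ the function $q_k$ differs from $q_k(\theta)$ by at most $r\sqrt{2q_k(\theta)}+r^2=O(1)$. Therefore
$$\operatorname{vol}(B)\,e^{-q_{k_0}(\theta_0)}\ge e^{-s-O(E)}.\tag{2}$$

Now consider the halfspaces $H'_u=\{\theta:\theta+B\subseteq H_u\}$ and the set
$$Z=\bigcup_k\{q_k\le q_{k_0}(\theta_0)+2t+C_0\}.$$
For $|T|\le h$, the set $H'_T\cap Z$ contains $\theta_T$ if $v\in T$, and contains $\theta_0$ otherwise. Lemma A.1 gives $\theta_1\in Z$ with $\theta_1+B\subseteq H_S$. Thus
$$G(H_S)\ge\Omega(\kappa^{-D})\operatorname{vol}(B)\,e^{-q_{k_0}(\theta_0)-2t},$$
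and (2) completes the proof. ∎

### A.2 Bounding the Influence of an Answer

Let $\chi=0$ for profile costs and $\chi=1$ for marginal costs.

**Lemma A.3.** *Let $\phi\in\mathcal M$, $|S|\le m$ and $v\in S$. Let $\mathcal T=\{T:v\in T\subseteq S,\ |T|\le h\}$. Then, for a constant $C\ge1$,*
$$\phi(S)\le\phi(S\setminus v)+C\sum_{T\in\mathcal T}(\phi(T)+\chi)+C\chi\ln\big(m\kappa(\phi(S)+2)\big).$$

*Proof.* In both cases we use halfspaces $H_u=\{\ell_u\le t_u+\delta_u\}$ with $t_v=0$.

*Profile costs.* Take arbitrary points $\theta_0$ and $\theta_T$ for $T\in\mathcal T$. Put $t_u=\ell_u(\theta_0)$ for $u\ne v$, and $\delta_u=\sum_{T\in\mathcal T:\,u\in T}\ell_u(\theta_T)$. For $|T|\le D+1$, the set $H_T$ contains $\theta_T$ or $\theta_0$. Helly's theorem gives a point of $H_S$, so
$$\phi(S)\le\ell_{S\setminus v}(\theta_0)+\sum_{T\in\mathcal T}\ell_T(\theta_T).$$
Now take infima.

*Marginal costs.* Let $\lambda=\phi(S\setminus v)\le\phi(S)$. The region $\{\ell_{S\setminus v}\le\lambda+1\}$ contributes at least half of the integral $e^{-\lambda}$. On this region, round each $\ell_u$ with $u\ne v$ up to a multiple of $1/m$. This changes the sum by at most one.

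The rounded vector is determined by $O(m^2(\lambda+2))$ halfspaces, so it takes $(m(\lambda+2))^{O(1)}$ values. Let $(t_u)$ be the value that contributes most to the integral, and let $e^{-s}=G(\bigcap_{u\ne v}\{\ell_u\le t_u\})$. Then
$$s+\sum_ut_u\le\lambda+O(\ln(m(\lambda+2))).$$

Put $\delta_u=\sum_{T\in\mathcal T:\,u\in T}(\phi(T)+1)$. For $T\in\mathcal T$, the set $H_T$ contains $\{\ell_T\le\phi(T)+1\}$. The latter has mass at least $(1-1/e)e^{-\phi(T)}\ge e^{-\delta_v}$. So Lemma A.2 applies with $t=\delta_v$. The claim follows from
$$\phi(S)\le\sum_u(t_u+\delta_u)-\ln G(H_S)\qquad\text{and}\qquad\sum_u\delta_u\le h\delta_v.\qquad∎$$

Now fix one round of the algorithm. It has $N$ distinct patterns with weights $w_j$, where $16A\le N\le2^m$. Let $L=\ln N$.

For each power of two $W$, let $J_W$ be the set of unreserved patterns with weight in $[W,2W)$. We consider only nonempty classes. A slot is *active* for $W$ if it is contained in some pattern of $J_W$. Counting slots with multiplicity, put
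$$R_W=\sum_{T\text{ active for }W}(\phi(T)+\chi).$$

**Lemma A.4.** *Every $\phi\in\mathcal M$ satisfies $\sum_WWR_W=O(f_w(\phi)/\Lambda)$.*

*Proof.* A slot $T$ that is active for some $W$ has reserved exactly $\Lambda\ge2$ patterns. Let $\omega_T$ be their least weight. The slot is active only for $W\le\omega_T$, so it contributes at most $2\omega_T(\phi(T)+\chi)$ to the left side.

Each of its reserved patterns costs at least $\phi(T)$. In the marginal case, distinct patterns are disjoint events, so all but at most one also cost at least $\ln2$. The reserved patterns of $T$ thus contribute at least $(\Lambda-1)\omega_T\max\{\phi(T),\chi\ln2\}$ to $f_w(\phi)$. No pattern is reserved twice. ∎

**Lemma A.5.** *For every $\phi\in\mathcal M$ and every $W$ there are $r_v\ge0$ with $\sum_vr_v=O(R_W)$ and the following property. The cost $\tilde\phi$ defined by the losses $\min\{\ell_v,r_v\}$ satisfies*
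$$\phi(S_j)-\chi/N\le\tilde\phi(S_j)\le\phi(S_j)\qquad\text{for all }j\in J_W.$$

*Proof.* Let $V$ be the set of answers that occur in $J_W$, and put $r_v=0$ outside $V$. Let $\Psi=\max_{j\in J_W}\phi(S_j)$, and for $v\in V$ let
$$d_v=C\sum_{T\ni v\text{ active}}(\phi(T)+\chi)+C\chi\ln(\Psi+2).$$
The extra copies of $\{v\}$ cover the term $\ln(m\kappa)$ in Lemma A.3. Applying that lemma repeatedly, and writing $d(U)=\sum_{v\in U}d_v$, we get
$$\phi(S_j)\le\phi(S_j\setminus U)+d(U)\qquad\text{for all }U\subseteq S_j,\ j\in J_W.\tag{3}$$

For profile costs take $r=d$. Then $d(V)\le ChR_W$. By (3), at every $\theta$,
$$\sum_{v\in S_j}\min\{\ell_v,d_v\}=\min_{U\subseteq S_j}\big(\ell_{S_j\setminus U}+d(U)\big)\ge\phi(S_j).$$

For marginal costs, (3) gives $\Psi\le d(V)$. The inequality $\ln x\le\ln a+x/a$ with $a=2C|V|$ yields
$$d(V)\le ChR_W+C|V|\ln(2C|V|)+d(V)/2+1.$$
Since $R_W\ge m|V|$ and $|V|\le2m$, it follows that $d(V)=O(R_W)$. Take $r_v=d_v+\ln(mN)$. As $\ln(mN)\le2m$, the sum is still $O(R_W)$.

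Finally, $e^{-\min\{\ell_v,r_v\}}\le e^{-\ell_v}+e^{-r_v}$. Expanding the product over $v\in S_j$ and using (3),
$$e^{-\tilde\phi(S_j)}\le\sum_{U\subseteq S_j}e^{-r(U)-\phi(S_j\setminus U)}\le e^{-\phi(S_j)}\Big(1+\frac1{mN}\Big)^m\le e^{-\phi(S_j)+1/N}.\qquad∎$$

### A.3 Bounding the Number of Truncated Models

Fix a class $J_W$. Consider all costs $\tilde\phi$, profile or admissible marginal, built from ridge losses with $\sum_v\sup\ell_v\le R$. Here $R>0$ is arbitrary in the profile case, and $R\ge1$ is arbitrary in the marginal case. Let $\mathcal X$ be the set of all resulting vectors $x=(\tilde\phi(S_j)/R)_{j\in J_W}$. Their entries lie in $[0,1]$.

**Lemma A.6.** *For $\tau\in[1/(2N),1]$ there is a set $\mathcal X_\tau$ with $\ln|\mathcal X_\tau|=O(L/\tau)$ such that every $x\in\mathcal X$ has some $x'\in\mathcal X_\tau$ with $|x_j-x'_j|=O(\sqrt{\tau Lx_j})$ for all $j$.*

*Proof.* **Rounding.** Let $\Delta=\tau R$. First round each loss down to a multiple of $\Delta/m$. This changes each $\ell_{S_j}$ by at most $\Delta$. Since $N\ge m$, the vector $(\ell_v(\theta))_v$ now takes only $N^{O(1)}$ values.

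Next put $\ell'_v=\Delta\lfloor\ell_v/\Delta+\xi_v\rfloor$ with independent uniform $\xi_v\in[0,1)$. At each $\theta$ this is unbiased, deviates by at most $\Delta$, and has variance at most $\Delta\ell_v(\theta)$. Each $\ell'_v/\Delta$ is a sum of indicators of closed halfspaces. Their expected total number is at most $1/\tau$.

By the inequalities of Markov and Bernstein and a union bound, some outcome uses at most $s=\lfloor2/\tau\rfloor$ halfspaces and satisfies
$$|\ell'_{S_j}(\theta)-\ell_{S_j}(\theta)|\le\alpha\ell_{S_j}(\theta)+O(\Delta L/\alpha)$$
for all $j$, all $\theta$ and all $\alpha\in(0,1]$.

The same inequality holds between the resulting cost $\phi'$ and $\tilde\phi$. This is immediate for profile costs. For marginal costs it follows from Jensen's inequality for the powers $1\pm\alpha$. Optimizing $\alpha$ gives
$$|\phi'(S_j)/R-x_j|=O\big(\sqrt{\tau Lx_j}+\tau L\big).\tag{4}$$

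**Counting.** We claim that a list of $N^{O(s)}$ vectors, independent of $R$, approximates every vector $(\phi'(S_j)/\Delta)_j$ within $O(1)$ in each entry.

There are at most $(2m+1)^s$ ways to assign the halfspaces to answers. Fix one, and regard the $D+1$ coefficients of each halfspace as variables. The signs of all minors of the coefficient matrix determine which cells of the arrangement are nonempty. On a cell $P$ we have $\ell'_{S_j}=\Delta n_j(P)$ for a known integer $n_j(P)\le s$. Warren's bound now proves the claim for profile costs.

For marginal costs, put $z=e^{-\Delta}$, so that
$$e^{-\phi'(S_j)}=\sum_Pz^{n_j(P)}G(P)\ge e^{-2R}.\tag{5}$$
If $D=1$, there are $O(s)$ cells, and we take their masses and $z$ as further variables. Then (5) is a polynomial of degree at most $s+1$.

If $D\ge2$, treat each component in its own standard coordinates, with its own copy of the coefficient variables. Cover $[-N^2\zeta,N^2\zeta]^D$ by cubes of side $\zeta$, where $N^2\zeta=C_2\sqrt{RL}$ for a large constant $C_2$. On the cube with lower corner $\zeta k$, $k\in\mathbb Z^D$, replace the standard normal density by $(2\pi)^{-D/2}y^{\|k\|^2}$, where $y=e^{-\zeta^2/2}$. Outside the cubes, replace it by zero.

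Inside the cubes, the logarithm of the density changes by $O(N^2\zeta^2)=O(RL/N^2)=O(\Delta)$. The mass outside is at most $e^{-2R}/(4N)$. By (5) and $\Delta\ge1/(2N)$, the cost changes by $O(\Delta)$.

For each component, add the grid hyperplanes to the arrangement. Fix the signs of all minors, and the orientations of all simplices spanned by vertices of the arrangement. These are determined by the signs of $N^{O(1)}$ polynomials of constant degree. Each bounded cell now has a fixed combinatorial type, and hence a fixed triangulation, with vertices given by Cramer's rule. Its volume is therefore a fixed rational function. So the modified sum (5) is a fixed rational function of degree $N^{O(1)}$ in $O(s)$ variables: the coefficients, the mixing weights, and $z,y,\zeta$.

In either case, comparing these functions with $z^0,\dots,z^s$ determines each $\phi'(S_j)/\Delta$ within $O(1)$. Apply Warren's bound once to the signs that we fixed and once to these comparisons. This proves the claim.

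**Small entries.** Multiply the list by $\tau$. By (4), every $x$ has a listed vector $x''$ with $|x''_j-x_j|\le C_3(\sqrt{\tau Lx_j}+\tau L)$. Obtain $x'$ by setting to zero all entries of $x''$ that are at most $(1+2C_3)\tau L$. If entry $j$ is set to zero, then $x_j=O(\tau L)$. Otherwise $x_j>\tau L$. In both cases $|x'_j-x_j|=O(\sqrt{\tau Lx_j})$. ∎

### A.4 Putting Everything Together

*Proof of Theorem 3.1.* A round changes $f_w(\phi)$ by $\sum_W\sum_{j\in J_W}\sigma_jw_j\phi(S_j)$, where the $\sigma_j$ are independent random signs.

Let $\tau_l=2^{-l}$ for $0\le l\le\lceil\log_2N\rceil$. We may take $\mathcal X_{\tau_0}=\{0\}$. Apply Hoeffding's inequality and a union bound over all classes, all levels, and all pairs $x'\in\mathcal X_{\tau_l}$, $x''\in\mathcal X_{\tau_{l-1}}$. With probability $1-O(1/N)$, all these pairs satisfy
$$\Big|\sum_{j\in J_W}\sigma_jw_j(x'_j-x''_j)\Big|=O\big(W\sqrt{L/\tau_l}\,\|x'-x''\|_2\big).$$

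By Lemma A.6, consecutive approximations of a vector $x\in\mathcal X$ are at Euclidean distance $O(\sqrt{\tau_lL\|x\|_1})$. The last approximation has $\ell_1$ error $O(\sqrt{L\|x\|_1})$, by the Cauchy–Schwarz inequality. Summing over the $O(L)$ levels gives
$$\Big|\sum_{j\in J_W}\sigma_jw_jx_j\Big|=O\big(WL^2\sqrt{\|x\|_1}\big)\qquad\text{for all }x\in\mathcal X.\tag{6}$$

Let $\phi\in\mathcal M$ and $F_W=\sum_{j\in J_W}w_j\phi(S_j)$. If $R_W=0$, all costs in $J_W$ vanish by Lemma A.5. Otherwise apply (6) to the truncated cost from that lemma, with $R=\max\{R_W,\sum_vr_v\}$. Since $WR\|x\|_1\le F_W$, the class contributes an error of $O(L^2\sqrt{WR_WF_W})$. Truncation adds at most $2W\chi\le2WR_W$.

By the Cauchy–Schwarz inequality and Lemma A.4, the total error of the round is
$$O\big(L^2/\sqrt\Lambda\big)f_w(\phi)=O\big(\ln^2N\,\sqrt{A/N}\big)f_w(\phi),$$
simultaneously for all $\phi\in\mathcal M$.

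At most $N/8$ patterns are reserved, so at most $3N/4$ survive, with probability $1-e^{-\Omega(N)}$. The sizes thus decrease geometrically. The relative errors sum to $O(\ln^2N_0\sqrt{A/N_0})$, which is at most $\varepsilon/2$ for large $C'$. The failure probabilities sum to $O(1/N_0)$. Merging takes $O(nm)$ time, and a round takes $O(NA)$ time. ∎

### A.5 Omitted Proofs for the Lower Bounds

*Proof of Theorem 3.2.* We may assume $\varepsilon\ge m^{-1/2}$.

**The data.** Form $h$ groups of $p=\lfloor m/h\rfloor$ items. Include one examinee for every choice of one item from each of the first $h-1$ groups and a pair $e$ of items from the last group. This examinee fails exactly the chosen items. Thus $n=p^{h-1}\binom p2$.

**The geometry.** Let $\eta=1/(6nm)$. We construct affine functions $g_1,\dots,g_h$, points $\theta_1,\dots,\theta_h$ and a function $q\ge0$ such that

1. $g_r(\theta_r)=1$, $\;g_{r'}(\theta_r)\le0$ for $r'\ne r$, and $q(\theta_r)\le\eta$;
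2. $q+\sum_r\max\{g_r,0\}\ge1-\eta$ everywhere.

In case (a), let the $\theta_r$ be the vertices of a simplex, let the $g_r$ be its barycentric coordinates, and let $q=0$.

In case (b), write $\theta=(x,y)\in\mathbb R^{D-1}\times\mathbb R$, and index the groups by $(k,d)\in[K]\times[D]$. Let $z_1,\dots,z_D$ be the origin and the unit vectors of $\mathbb R^{D-1}$, with barycentric coordinates $\gamma_1,\dots,\gamma_D$. With $\delta=(\eta/D)^2$, put
$$\xi_k=x-ke_1,\qquad\nu_k=y-2kx_1+k^2,$$
$$g_{k,d}=\gamma_d(\xi_k/\delta)-\nu_k/\delta^2,\qquad q_k=\|\xi_k\|^2/\delta+\nu_k^2/\delta^5,\qquad q=\min_kq_k.$$

Let $\theta_{k,d}$ be the point with $\xi_k=\delta z_d$ and $\nu_k=0$. There $q\le\delta$, and $g_{k,d'}$ equals $1$ for $d'=d$ and $0$ otherwise. For $l\ne k$ we have $\nu_l=(k-l)^2+O(\delta)\ge1/2$ at this point, so $g_{l,d'}\le O(1/\delta)-1/(2\delta^2)<0$. This proves property 1.

Property 2 is clear where $q>1$. Where $q_k\le1$, we have $\sum_dg_{k,d}=1-D\nu_k/\delta^2\ge1-D\sqrt\delta=1-\eta$.

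**The models.** Select a tuple $\mathbf i$ of one item from each of the first $h-1$ groups, and a nonempty subset $X$ of the last group. Give the selected items of group $r$ the logit $Mg_r$, and all other items the logit $0$. In case (b), let $G$ be the uniform mixture of the Gaussians with densities proportional to $e^{-Mq_k}$. Then $\kappa=\delta^{-O(1)}=m^{O(1)}$ for all $M$.

At logit $t$, a wrong answer has loss $\max\{t,0\}+O(1)$. A correct answer has bounded loss if $c>0$, and loss $\max\{-t,0\}+O(1)$ if $c=0$. Let $M\to\infty$. Directly for profile costs, and by Laplace's principle for marginal costs, $\phi(S_j)/M$ tends to
$$\Gamma_j=\inf_\theta\Big(q+\sum_{\text{selected, wrong}}\max\{g_r,0\}+\mathbf 1_{[c=0]}\sum_{\text{selected, correct}}\max\{-g_r,0\}\Big).$$
The last sum occurs only in case (a), where it vanishes at every $\theta_r$.

Say that examinee $j$ is *hit* if it fails a selected item in every group. This means that its tuple is $\mathbf i$ and its pair meets $X$. If $j$ is hit, then $|\Gamma_j-1|\le\eta$, by property 2 and evaluation at $\theta_1$. Otherwise $j$ fails no selected item of some group $r$, and evaluation at $\theta_r$ gives $\Gamma_j\le\eta$.

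Let $w$ be a coreset. Setting all logits to zero shows that $\sum_jw_j\le3n/2$. Passing to the limit in the coreset inequality gives
$$\Big|\sum_{j\text{ hit}}(w_j-1)\Big|\le\varepsilon\cdot\#\{j\text{ hit}\}+3n\eta\le\tfrac32\varepsilon\cdot\#\{j\text{ hit}\}.\tag{7}$$

**Counting edges.** Fix $\mathbf i$. The weights of its examinees define a graph on the $p$ items of the last group. Let $Q$ be the symmetric matrix with entries $w_e-1$ and zero diagonal.

The edges inside $X$ are counted by the sum of the degrees in $X$ minus the edges meeting $X$. Applying (7) to $X$ and to its singletons therefore gives $|\mathbf 1_X^TQ\mathbf 1_X|=O(\varepsilon p^2)$. By multilinearity, the same bound holds on $[0,1]^p$. By polarization, $|a^TQb|=O(\varepsilon p^2)$ for all $a,b\in\{-1,1\}^p$. Choose $b$ at random and $a$ optimally. Khintchine's inequality shows that the rows of $Q$ satisfy
$$\sum_i\|Q_i\|_2=O(\varepsilon p^2).$$

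By (7), every vertex has weighted degree at least $(p-1)/4$. If vertex $i$ has at most $k\le p/10$ edges of nonzero weight, then $\|Q_i\|_2=\Omega(p/\sqrt k)$. If this holds for half of the vertices, then $k=\Omega(\varepsilon^{-2})$. Hence the graph has $\Omega(p\min\{p,\varepsilon^{-2}\})$ edges. Summing over the $p^{h-1}$ tuples $\mathbf i$ completes the proof. ∎

*Proof of Theorem 3.3.* Fix a target pattern with wrong answers on the items $i_1,\dots,i_K$, and let $M\ge2$. Set all $b_i=0$, let $a_{i_l}=(M^{-l},M^{-2l})$, and let all other $a_i$ be zero. First let $G$ be uniform on the points
$$\theta_k=(2M^{k+1},-M^{2k+1}),\qquad k\in[K].$$
The logit of $i_l$ at $\theta_k$ is $M(2t-t^2)$ with $t=M^{k-l}$. It is at most $0$ for $l<k$, equals $M$ for $l=k$, and lies in $[0,2]$ for $l>k$.

At each $\theta_k$, the target's answer to $i_k$ has probability at most $e^{-M}$. So the target costs at least $M$.

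Any other pattern differs from the target on some $i_k$. Take the least such $k$. At $\theta_k$, all answers of this pattern have probability at least a positive constant depending only on $c$. So the pattern costs $O(m)$, independently of $M$.

Replacing the point masses by sufficiently narrow Gaussians with a common covariance changes all these costs by at most one. As $M\to\infty$, the full objective diverges, while any weighted subset without the target stays bounded.

For $c=0$ and $K=m$, take an arbitrary target and use all items. Negate $a_i$ whenever the target solves item $i$. For 2PL items this exchanges the two answers, so the same argument applies. ∎
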